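# Spectral Clustering with Imaginary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for spectral clustering on noisy or quantized data typically require the noise to be small compared with the eigengap of the Laplacian. We show how to avoid this requirement when the noise has independent entries with known Gaussian or sub-Gaussian laws. The method adds further, complex-valued noise to the data and clusters with an eigenvector of the resulting non-Hermitian Laplacian. For the Gaussian kernel and any data set with a simple second eigenvalue, we prove an end-to-end bound on the mis-clustering rate below an explicit noise level. Up to logarithms, the inverse gap is replaced by a local condition number, which can stay bounded when the gap is of order $n^{-1/2}$.

For Gaussian noise the resulting tolerance is sharp on a natural class: planar data sets whose gap is at least the inverse square root of the minimum degree, whose second eigenvalue is at most $1/2$, and whose second eigenvector has a margin. On this class our method recovers all but a vanishing fraction of the labels at a noise level of $c/\log n$ bandwidths, and no algorithm can do so at level $C/\log n$. The usual algorithm can already fail just above level $n^{-1/4}$.

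## 1 Introduction

Data often reach a clustering algorithm in altered form, because they were quantized for transmission, randomized for privacy or measured with error. The user would like the clustering that the unaltered data would have produced. Huang, Yan, Jordan and Taft [1] posed this problem for spectral clustering [2]. Given $n$ arbitrary points and independent noise of level $\sigma$ in each coordinate, how large may $\sigma$ be before a prescribed fraction of the labels is lost?

They identified the eigengap $\nu$ of the Laplacian as the main obstacle. It was small in many of their data sets, which made classical perturbation bounds vacuous. They therefore used a first-order expansion, supported by experiments but without control of the remainder. Later rigorous analyses of noisy Laplacian eigenvectors [3, 4, 5] again need the perturbation to be small compared with the relevant gap. Work on high-dimensional noise [6, 7] describes its leading effect on the kernel matrix, but does not address nearly tied eigenvalues.

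Small gaps are better understood for low-rank matrices with independent noise in each entry. There the difficulty is a bias, which can be corrected for homogeneous Gaussian noise [8] and is more intricate otherwise [9]. The result closest to ours is that of Cheng, Wei and Chen [10], building on [11]. They show that under *asymmetric* noise, incoherent eigenvectors can be estimated with gaps almost $\sqrt n$ times smaller than classical theory allows. These results do not cover perturbed data. A kernel Laplacian need not have low rank, and its entries are dependent, nonlinear functions of the noise.

In this paper we show that if the noise law is known, the bias can be cancelled by adding more noise, of a complex-valued kind. We work with the Gaussian kernel and measure lengths in bandwidths. There are three main results.

- **An end-to-end bound (Theorem 1).** Consider any data set with $\nu>0$, in any dimension, and independent noise with known sub-Gaussian laws. Both the admissible noise level and the error are governed by a local condition number $\Gamma$. Apart from $\Gamma$, the gap enters only through its logarithm. We assume no sampling model, rank condition or lower bound on the degrees.
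- **A sharp threshold (Theorem 8).** Consider Gaussian noise and the class described in the abstract, restricted to diameter at most $R$, where $90\le R\le\infty$. The largest noise level that any algorithm tolerates is of order $(\min\{R^2,\log n\}\log n)^{-1/2}$. Our method attains it.
- **A separation (Theorem 9).** On some data sets of bounded diameter in this class, the usual algorithm mislabels half of the points whenever $n^{-1/4}\ll\sigma\ll(\log n)^{-1/2}$.

Imaginary noise is a known device in measurement error models. Stefanski [12] used it to estimate entire functions of a normal mean without bias; see also [13], and [14] for non-Gaussian errors. An eigenvector is not an entire function of the data, however. It has singularities where eigenvalues collide, and in our regime the noise is far larger than the distance to them. Our main technical step shows that the perturbation series nevertheless converges with high probability.

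Section 2 gives the setting and the algorithm. Section 3 states the error bound and the steps of its derivation. Section 4 studies tightness, and Section 5 concludes. Proofs are in the Appendix.

## 2 Spectral clustering and compensated perturbation

### 2.1 Background and notation

Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$, with $n\ge3$. Put
$$K_{pq}=e^{-|x_p-x_q|^2/2},\qquad D_p=\sum_qK_{pq},\qquad D=\operatorname{diag}(D_p),\qquad L=I-D^{-1}K .$$
Since $K$ is positive semidefinite with positive entries, $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le1$. We choose real eigenvectors $v_j$ that are orthonormal for the norm $\|u\|_D^2=\sum_pD_p|u(p)|^2$. Write
$$\lambda=\lambda_2,\qquad v=v_2,\qquad \nu=\min\{\lambda_2,\ \lambda_3-\lambda_2\},\qquad D_{\min}=\min_pD_p\ge1 .$$
We assume $\nu>0$.

The *clean partition* consists of $\{p:v(p)>0\}$ and its complement. As in [1], the *mis-clustering rate* $\eta$ of an algorithm is the fraction of points on which its output differs from the clean partition, under the better matching of the two labels. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants.

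### 2.2 Data perturbation and its compensation

The matrix $X$ is fixed, and we observe $\tilde X=X+W$. The *plain algorithm* applies the rule above directly to $\tilde X$. We make one of two assumptions.

**A1.** The entries of $W$ are independent $N(0,\sigma^2)$, and $\sigma$ is known.

**A2.** The entries of $W$ are independent with known laws, and each entry $w$ satisfies $\mathrm E\,e^{w^2/\sigma^2}\le2$.

Our algorithm, shown in Fig. 1, draws a *compensating matrix* $V\in\mathbb C^{n\times d}$ with independent entries, independently of $W$. Each assumption comes with an *effective noise level* $s$.

Under A1, each entry of $V$ is $i\sigma$ times a standard normal variable, and $s=\sigma$.

Under A2, let $k_0=\lceil\log_2(nd)\rceil$ and $s=C_1\sigma\sqrt{k_0}$, where $C_1$ is fixed in the proof of Lemma 5. For an entry $w$ of $W$, expand $1/\mathrm Ee^{tw}=\sum_kb_kt^k/k!$. The corresponding entry of $V$ is zero with probability $2^{-k_0}$. For $k=1,\dots,k_0$, with probability $2^{-k}$ it is
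$$(2^{k+1}|b_k|)^{1/k}e^{i\Theta},\qquad \Theta\text{ having density }\frac{1+\operatorname{sign}(b_k)\cos k\vartheta}{2\pi}\text{ on }[0,2\pi]. \tag{1}$$
This makes the first $k_0$ moments of each entry of $W+V$ vanish.

> **Procedure** CompensatedClustering$(\tilde X)$
>
> 1. Draw $V$ and set $\hat X=\tilde X+V$.
> 2. Form $\hat K_{pq}=\exp\big(-\frac12\sum_{k}(\hat X_{pk}-\hat X_{qk})^2\big)$ and $\hat D_p=\sum_q\hat K_{pq}$.
> 3. Let $\hat\lambda$ be the nonzero root of $\det(\hat D-\hat K-z\hat D)$ of least modulus.
> 4. Find $\hat v$ with $(\hat D-\hat K)\hat v=\hat\lambda\hat D\hat v$ and $\hat v^T\hat D\hat v=1$.
> 5. Return $\{p:\operatorname{Re}\hat v(p)>0\}$ and its complement.

Figure 1: Spectral bipartitioning with compensation. No complex conjugation is used. If steps 3 and 4 do not determine $\hat v$ up to sign, any partition is returned.

## 3 Mis-clustering rate under compensated perturbation

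We first state the bound. We then trace it back through the eigenvector and the Laplacian to the similarity matrix.

### 3.1 The end-to-end bound

For $u=\sum_jc_jv_j\in\mathbb C^n$, define the *energy norm* and the *local energies* by
$$\|u\|^2=u^*(D-K+\lambda D)u=\sum_j(\lambda_j+\lambda)|c_j|^2,$$
$$\mathcal E_{pq}(u)=K_{pq}\big(|u(p)-u(q)|^2+\lambda|u(p)|^2+\lambda|u(q)|^2\big),\qquad \mathcal E_p(u)=\sum_{q\ne p}\mathcal E_{pq}(u).$$
Thus $\sum_{p<q}\mathcal E_{pq}(u)\le\|u\|^2$ and $\lambda\|u\|_D^2\le\|u\|^2$, while $\|v\|^2=2\lambda$. Operator and Hilbert–Schmidt norms refer to the energy norm.

Put $\nu_j=\max\{|\lambda_j-\lambda|,\nu\}$. The *local condition number* $\Gamma$ is the smallest number at least $1$ such that
$$\mathcal E_p(u)\le\Gamma\sum_j\frac{\nu_j^2}{\lambda_j+\lambda}|c_j|^2\qquad\text{for all }p\text{ and }u. \tag{2}$$
The classical condition number would have the whole energy $\|u\|^2$ on the left. Here only the energy at one point appears.

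Finally, let
$$\ell=\log(n/\nu),\qquad \Lambda=\min\{\ell,\ \max(1,\operatorname{diam}(X)^2)\},\qquad \varepsilon(s)=s^2\Lambda+s^4d .$$
The eigenvector error is $\delta=\min\{1,\|\hat v-v\|_D,\|\hat v+v\|_D\}$, with $\delta=1$ if $\hat v$ is undefined. The *margin function* $F(t)$ is the fraction of points with $nD_pv(p)^2<t^2$. The average of $nD_pv(p)^2$ over all points is $1$.

**Theorem 1.** *Let $X$ be any data set with $\nu>0$, and assume A1 or A2. If*
$$\Gamma\,\big(s^2\Lambda\ell+s^4d\,\ell^2\big)\le c, \tag{3}$$
*then the procedure of Fig. 1 satisfies*
$$\mathrm E\,\delta^2\le C\,\Gamma\varepsilon(s),\qquad \mathrm E\,\eta\le F(t)+\frac{C\,\Gamma\varepsilon(s)}{t^2}\quad(0<t\le1).$$

The following estimates show when $\Gamma$ is small.

**Proposition 2.** *Every data set with $\nu>0$ satisfies:*

*(a)* $\Gamma\le9\lambda^2/\nu^2$;

*(b)* $\displaystyle\Gamma\le9+\max_p\sum_{j:\ \lambda\le\lambda_j<2\lambda}\frac{9\lambda^2}{\nu_j^2}\,\frac{\mathcal E_p(v_j)}{\|v_j\|^2}$;

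*(c)* $\displaystyle\Gamma\le\frac{18}{(1-\lambda)^2}\Big(1+\frac1{\nu^2D_{\min}}\Big)$.

**Remarks.** (i) Suppose that boundedly many eigenvalues lie in $[\lambda,2\lambda)$, and that each point carries an $O(1/n)$ share of the energy of their eigenvectors. Then (b) gives $\Gamma=O(1)$ as soon as the *relative* gap $\nu/\lambda$ is at least $n^{-1/2}$. This holds however sparse the graph and however small $\lambda$. (ii) Part (c) requires no information about eigenvectors. (iii) For bounded $\Gamma$ and $d$, condition (3) admits Gaussian noise of order $1/\log(n/\nu)$.

**Practical applications.** Suppose that devices quantize their coordinates with step $\Delta$ and independent subtractive dithers. The errors are then independent and uniform on $[-\Delta/2,\Delta/2]$ [15], so A2 holds with $\sigma=\Delta$. Let the data lie in a known cube of fixed size and dimension, with $\lambda\le1/2$ and $\nu\ge D_{\min}^{-1/2}$. By Theorem 1 and Proposition 2(c), taking $\Delta$ to be a small multiple of $1/\log n$ gives $\mathrm E\delta^2=O(1/\log n)$. Hence $\log_2\log n+O(1)$ bits per coordinate suffice. Only the computation at the coordinator changes.

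### 3.2 Perturbation of the second eigenvector

Let $H(z)=D-K-zD$, and let $\hat H(z)$ be the same matrix built from $X+Y$, where $Y\in\mathbb C^{n\times d}$. In the algorithm, $Y=W+V$. Define
$$T(z)=T(z;Y)=H(z)^{-1}\big(\hat H(z)-H(z)\big).$$
For $z$ outside the spectrum of $L$, this is an entire function of $Y$. Let $\mathcal C_1$ be the circle $|z|=\lambda+\nu/2$, and let $\mathcal C_2$ be the circle $|z-\lambda|=\nu/2$. We write $\operatorname{avg}$ for the uniform average over $z\in\mathcal C_2$.

**Lemma 3.** *Suppose that $\|T(z)^M\|\le1/2$ on $\mathcal C_1\cup\mathcal C_2$ for some integer $M\ge1$. Then $\hat v$ is determined up to sign, and*
$$\hat u:=(\hat v^TDv)\,\hat v=\operatorname{avg}\,(I+T(z))^{-1}v,\qquad \delta\le4\|\hat u-v\|_D .$$

Classical arguments correspond to $M=1$. We take $M\approx\ell$, which allows $T$ itself to have a very large norm. The same representation gives a first-order expansion, of the kind sought in [1], with a controlled remainder.

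**Proposition 4.** *Assume A1 and (3), and let $J$ be the derivative of the map $X\mapsto v$. Then*
$$\mathrm E\min\Big\{1,\ \min_\pm\|\pm\operatorname{Re}\hat v-v-JW\|_D\Big\}\le C\,\Gamma\sigma^2(\Lambda+\sqrt d),$$
*where the minimum is read as $1$ if $\hat v$ is undefined.*

**Remark.** The linear term does not involve $V$. Its covariance $\sigma^2JJ^T$ is the Cramér–Rao bound for estimating $v$, so the added noise costs nothing to first order.

### 3.3 Perturbation of the Laplacian matrix

Let $Z$ be an $n\times d$ matrix whose entries have independent standard normal real and imaginary parts. Under A1, $W+V$ has the law of $sZ$.

**Lemma 5.** *Let $\Phi$ be an entire function with values in a finite-dimensional Hilbert space.*

*(a) If $\Phi$ has $m$ matrix arguments and $Z_1,\dots,Z_m$ are independent copies of $Z$, then*
$$\mathrm E\|\Phi(sZ,\dots,sZ)\|^2\le\mathrm E\|\Phi(s\sqrt m\,Z_1,\dots,s\sqrt m\,Z_m)\|^2 .$$

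*(b) If $\Phi$ has one matrix argument, then under A2, $\mathrm E\|\Phi(W+V)\|^2\le e\,\mathrm E\|\Phi(sZ)\|^2$.*

Part (a) adapts the classical decoupling argument for Gaussian chaos [16]. It lets us treat the $m$ factors of $T^m$ as independent. It is false for real noise, where correlations between the factors create a bias.

Let $\Omega$ be the set of points within distance $\nu/4$ of $\mathcal C_1\cup\mathcal C_2$.

**Lemma 6.** *Assume A1 or A2, and let $m\ge1$ satisfy $\varepsilon(s\sqrt m)\le1/100$. For all $z\in\Omega$ and $u\in\mathbb C^n$,*
$$\mathrm E\|T(z;W+V)^mu\|^2\le e\,\big(C_0\,\Gamma\,\varepsilon(s\sqrt m)\big)^m\|u\|^2 .$$

### 3.4 Perturbation of the similarity matrix

Write $\hat K_{pq}=K_{pq}(1+\xi_{pq})$. Lemma 6 rests on the following moment bound.

**Lemma 7.** *If $Y=sZ$ and $\varepsilon(s)\le1/100$, then $\mathrm E\xi_{pq}=0$, and for all $u\in\mathbb C^n$,*
$$\sum_{p<q}\mathrm E|\xi_{pq}|^2\,\mathcal E_{pq}(u)\le C\varepsilon(s)\|u\|^2 .$$

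## 4 Tightness

Let $\mathcal X(n,d,R)$ be the class of data sets in $\mathbb R^{n\times d}$ with
$$\operatorname{diam}(X)\le R,\qquad\lambda\le\tfrac12,\qquad\nu\ge D_{\min}^{-1/2},\qquad F(\tfrac14)\le n^{-1/4}.$$
The last condition says that few points lie near the threshold between the two clusters. Put
$$\varrho=\min\{R^2,\log n\},\qquad\sigma_*=(\varrho\log n)^{-1/2}.$$
With no restriction on the diameter, $\sigma_*=1/\log n$.

**Theorem 8.** *Assume A1. Let $n$ exceed an absolute constant, and let $90\le R\le\infty$ and $2\le d\le\varrho^2$.*

*(a) If $\sigma\le c\,\sigma_*$, the procedure of Fig. 1 has $\mathrm E\eta\le C/\log n$ for every $X\in\mathcal X(n,d,R)$.*

*(b) If $\sigma\ge C\sigma_*$, every procedure, randomized or not, has $\mathrm E\eta\ge1/5$ for some $X\in\mathcal X(n,d,R)$.*

The plain algorithm falls far short of this threshold.

**Theorem 9.** *There are a constant $R_0$ and data sets $X_n\in\mathcal X(n,2,R_0)$, for all large $n$ divisible by six, with the following property. Let the entries of $W$ be independent copies of $\sigma w$, where $w$ is a fixed sub-Gaussian variable with mean $0$ and variance $1$. If $\sigma n^{1/4}\to\infty$ and $\sigma\sqrt{\log n}\to0$, then the plain algorithm has $\eta\to1/2$ in probability.*

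**Remarks.** (i) The failure is caused by a second-order bias that exchanges $\lambda_2$ and $\lambda_3$. (ii) With dithered quantization, the plain algorithm fails on $X_n$ at $\lfloor\alpha\log_2n\rfloor$ bits per coordinate, for every fixed $0<\alpha<1/4$. Compensation needs only $\log_2\log n+O(1)$ bits. (iii) Some knowledge of the noise is unavoidable. A procedure that is not told the noise level, and is exact on noiseless data, must agree with the plain algorithm.

## 5 Conclusion

When the noise law is known, a small eigengap need not force a comparably small noise level. Complex compensation replaces the inverse gap by a local condition number, up to logarithms. On the class of Section 4 it tolerates as much Gaussian noise as any algorithm can, up to a constant factor.

Our analysis covers bipartitioning with the Gaussian kernel. We have not proved optimality for non-Gaussian noise or for $d>\varrho^2$. The constants are not optimized, and we report no experiments. Estimating $\Gamma$ from the perturbed data would turn Theorem 1 into a certificate that the coordinator could compute.

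## References

[1] L. Huang, D. Yan, M. I. Jordan, and N. Taft, "Spectral clustering with perturbed data," in *Advances in Neural Information Processing Systems 21*, 2008.

[2] J. Shi and J. Malik, "Normalized cuts and image segmentation," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 22, 2000.

[3] B. Hunter and T. Strohmer, "Performance analysis of spectral clustering on compressed, incomplete and inaccurate measurements," arXiv:1011.0997, 2010.

[4] D. Kohli, S. J. Robertson, G. Mishne, and A. Cloninger, "Robust tangent space estimation via Laplacian eigenvector gradient orthogonalization," arXiv:2510.02308, 2025.

[5] D. Ageev and Y. Aizenbud, "Spectral stability and convergence of the unnormalized graph Laplacian on noisy point clouds," arXiv:2611.23573, 2026.

[6] N. El Karoui, "On information plus noise kernel random matrices," *Annals of Statistics*, vol. 38, 2010.

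[7] X. Ding and H.-T. Wu, "Impact of signal-to-noise ratio and bandwidth on graph Laplacian spectrum from high-dimensional noisy point cloud," arXiv:2011.10725, 2020.

[8] G. Li, C. Cai, H. V. Poor, and Y. Chen, "Minimax estimation of linear functions of eigenvectors in the face of small eigen-gaps," arXiv:2104.03298, 2021.

[9] F. Liu, K. Wang, and W. Wang, "Geometric bias in eigenspace perturbation under random heterogeneous noise," arXiv:2606.11263, 2026.

[10] C. Cheng, Y. Wei, and Y. Chen, "Tackling small eigen-gaps: Fine-grained eigenvector estimation and inference under heteroscedastic noise," arXiv:2001.04620, 2020.

[11] Y. Chen, C. Cheng, and J. Fan, "Asymmetry helps: Eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices," *Annals of Statistics*, vol. 49, 2021.

[12] L. A. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Communications in Statistics – Theory and Methods*, vol. 18, 1989.

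[13] S. J. Novick and L. A. Stefanski, "Corrected score estimation via complex variable simulation extrapolation," *Journal of the American Statistical Association*, vol. 97, 2002.

[14] "Debiased inference in error-in-variable problems with non-Gaussian measurement error," arXiv:2505.02754, 2025.

[15] L. Schuchman, "Dither signals and their effect on quantization noise," *IEEE Transactions on Communication Technology*, vol. 12, 1964.

[16] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*. Springer, 1999.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[18] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," *Annals of Statistics*, vol. 19, 1991.

## 6 Appendix

**Proof of Theorem 1.** Put $\theta=\Gamma\varepsilon(s)$, $M=\lceil\ell\rceil$ and $a_m=C_0\Gamma\varepsilon(s\sqrt m)$. Since $\ell>1$, we have $M+1\le3\ell$. If $c$ in (3) is small enough, then for $m\le M+1$,
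$$\varepsilon(s\sqrt m)\le\tfrac1{100},\qquad a_m\le\min\{e^{-2},\,C_0m^2\theta\}. \tag{4}$$
For these $m$ and all $z\in\Omega$, Lemma 6 gives
$$\mathrm E\|T(z)^mu\|^2\le Cm^2e^{-2m}\,\theta\,\|u\|^2. \tag{5}$$

Let $\mathcal G$ be the event that $\|T(z)^M\|\le1/2$ on both circles. Cover the circles by at most $C/\nu$ discs of radius $\nu/8$ centered on them. The concentric discs of radius $\nu/4$ lie in $\Omega$. The function $\|T(z)^M\|_{HS}^2$ is subharmonic, so its maximum over a small disc is at most four times its average over the large disc. Summing (5) over an orthonormal basis and applying Markov's inequality, we get
$$\Pr(\mathcal G^c)\le C\,\frac n\nu\,M^2e^{-2M}\theta\le C\theta ,$$
because $n/\nu\le e^M$.

On $\mathcal G$, for $z\in\mathcal C_2$,
$$(I+T)^{-1}-I=\big(I-(-T)^M\big)^{-1}\sum_{m=1}^M(-T)^m, \tag{6}$$
and the inverse on the right has norm at most $2$. By Lemma 3, $\|\hat u-v\|\le2\operatorname{avg}\sum_{m=1}^M\|T^mv\|$. Minkowski's inequality and (5) now give
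$$\mathrm E\big[\|\hat u-v\|_D^2\,;\,\mathcal G\big]\le C\theta\|v\|^2/\lambda=2C\theta. \tag{7}$$
Together with Lemma 3 and the bound on $\Pr(\mathcal G^c)$, this proves $\mathrm E\delta^2\le C\theta$.

If $\delta<1$, choose the sign with $\|\hat v-v\|_D=\delta$. A mislabeled point has $|\hat v(p)-v(p)|\ge|v(p)|$. Unless it is counted by $F(t)$, it contributes at least $t^2/n$ to $\delta^2$. Thus $\eta\le F(t)+\delta^2/t^2$, which also holds trivially when $\delta=1$. ∎

**Proof of Proposition 2.** Let $\mathcal N^2$ denote the sum on the right of (2).

(a) Use $\mathcal E_p(u)\le\|u\|^2$ and $(\lambda_j+\lambda)/\nu_j\le1+2\lambda/\nu_j\le3\lambda/\nu$.

(b) Let $\mathcal I$ be the index set in the statement, and let $u'=\sum_{j\notin\mathcal I}c_jv_j$. Since $\sqrt{\mathcal E_p}$ is a seminorm,
$$\sqrt{\mathcal E_p(u)}\le\|u'\|+\sum_{j\in\mathcal I}|c_j|\sqrt{\mathcal E_p(v_j)}.$$
We have $\lambda_j+\lambda\le3\nu_j$ for $j\notin\mathcal I$, and $\|v_j\|^2=\lambda_j+\lambda\le3\lambda$ for $j\in\mathcal I$. The claim follows from the Cauchy–Schwarz inequality.

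(c) Let $|u|$ be the Euclidean norm. As $\lambda_j+\lambda\le2$,
$$\|(L-\lambda)u\|_D^2\le2\mathcal N^2,\qquad|u|^2\le\frac{2\mathcal N^2}{\nu^2D_{\min}}.$$
Now $(1-\lambda)u=D^{-1}Ku+(L-\lambda)u$, and $D_p|(D^{-1}Ku)(p)|^2\le|u|^2$ by Jensen's inequality. Hence
$$(1-\lambda)^2D_p|u(p)|^2\le2|u|^2+2\|(L-\lambda)u\|_D^2 .$$
Insert these bounds in $\mathcal E_p(u)\le3D_p|u(p)|^2+3|u|^2$. ∎

**Proof of Lemma 3.** On both circles, $T$ has spectral radius less than $1$. So $\det(H+t(\hat H-H))=\det H\det(I+tT)$ does not vanish there for $0\le t\le1$. By the argument principle, $\det\hat H$ has two zeros inside $\mathcal C_1$ and one inside $\mathcal C_2$, as $\det H$ does.

One zero is $z=0$, since $\hat H(0)\mathbf 1=0$. The interior of $\mathcal C_2$ lies inside $\mathcal C_1$ and excludes $0$. Hence the zero inside $\mathcal C_2$ is simple, and it is $\hat\lambda$.

The derivative of $\det\hat H$ at $\hat\lambda$ is $-\operatorname{tr}(\hat D\operatorname{adj}\hat H(\hat\lambda))\ne0$. So the symmetric matrix $\hat H(\hat\lambda)$ has a one-dimensional kernel, spanned by some $u$. Its adjugate is a multiple of $uu^T$, and therefore $u^T\hat Du\ne0$. Thus $\hat v$ is determined up to sign, and $\hat H^{-1}$ has residue $-\hat v\hat v^T$ at $\hat\lambda$. Using $\hat H^{-1}=(I+T)^{-1}H^{-1}$ and $H^{-1}Dv=v/(\lambda-z)$, we obtain
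$$\hat u=\frac1{2\pi i}\oint_{\mathcal C_2}(I+T(z))^{-1}v\,\frac{dz}{z-\lambda},$$
which is the stated average.

For the last claim we may assume $\|\hat u-v\|_D\le1/4$. Choose the sign of $\hat v$ so that $\alpha=\hat v^TDv$ has nonnegative real part. Since $\alpha^2=v^TD\hat u$, we have $|\alpha-1|\le|\alpha^2-1|\le\|\hat u-v\|_D$. The claim follows from $\hat v=\hat u/\alpha$. ∎

**Proof of Proposition 4.** We keep the notation of the proof of Theorem 1. By (3), $\theta\le\Gamma\sigma^2(\Lambda+\sqrt d)$. By (7), outside an event of probability $C\theta$, both $\mathcal G$ and $\|\hat u-v\|_D\le1/4$ hold. Then
$$\pm\hat v=\frac{\hat u}{\sqrt{v^TD\hat u}}=v+\Pi(\hat u-v)+O(\|\hat u-v\|_D^2),\qquad \Pi u:=u-\tfrac12(v^TDu)v .$$
On this event the quadratic term has expectation $O(\theta)$.

Let $g(Y)=-\operatorname{avg}T(z;Y)v$. Multiplying (6) by $-T$ shows that on $\mathcal G$,
$$\|\hat u-v-g(Y)\|\le2\operatorname{avg}\sum_{m=2}^{M+1}\|T^mv\|.$$
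By (4), $a_m^{m/2}\le C_0m^2\theta e^{-(m-2)}$. So Lemma 6 gives $\mathrm E[\|\hat u-v-g(Y)\|_D;\mathcal G]\le C\theta$.

Expand $g=\sum_{k\ge1}g_k$ in homogeneous polynomials. The law of $Z$ is invariant under multiplication by $e^{i\vartheta}$, so the vectors $g_k(Z)$ are orthogonal in $L^2$. Let $s_0^2=1/(200(\Lambda+\sqrt d))$. Then $\varepsilon(s_0)\le1/100$, and $\sigma\le s_0$ by (3). Lemma 6 at noise level $s_0$ gives $\mathrm E\|g(s_0Z)\|_D^2\le C\Gamma$. By orthogonality,
$$\mathrm E\|g(\sigma Z)-g_1(\sigma Z)\|_D^2\le C\Gamma(\sigma/s_0)^4 .$$
So $\pm\hat v=v+\Pi g_1(W+V)$ up to an error of the stated size.

The same identities hold for small deterministic real $Y$, where $\hat v$ is the normalized second eigenvector for $X+Y$. Hence $\Pi g_1$ is the complex-linear extension of the real map $J$. Taking real parts removes $JV$. ∎

**Proof of Lemma 5.** (a) Realize $Z$ as $m^{-1/2}\sum_tZ_t$, and put $U_t=\sqrt mZ_t-Z$. The Gaussian family $(U_t)$ is uncorrelated with $Z$, hence independent of it. Its law is invariant under multiplication by $e^{i\vartheta}$. The mean value property and Jensen's inequality give
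$$\|\Phi(sZ,\dots,sZ)\|^2\le\frac1{2\pi}\int_0^{2\pi}\|\Phi(sZ+se^{i\vartheta}U_1,\dots,sZ+se^{i\vartheta}U_m)\|^2d\vartheta .$$
Take expectations. The expectation of the integrand does not depend on $\vartheta$.

(b) Let $w$ be an entry of $W$, let $w'$ be the corresponding entry of $V$, and let $\zeta=w+w'$. By (1), $\mathrm Ew'^k=b_k$ for $k\le k_0$. Multiplying the power series of $\mathrm Ee^{tw}$ and its reciprocal gives
$$\mathrm E\zeta^k=0\qquad(1\le k\le k_0).$$

For complex $|t|\le1/(10\sigma)$ we have $|tw|\le(1+w^2/\sigma^2)/20$, so $|\mathrm Ee^{tw}-1|\le(2e)^{1/20}-1<1/2$. Cauchy's estimate gives $|b_k|\le2k!(10\sigma)^k$, so the modulus in (1) is at most $80\sigma k$. Since $s^2=C_1^2\sigma^2k_0$,
$$\mathrm Ee^{|\zeta|^2/s^2}\le2^{2/C_1^2}\Big(1+\sum_{k\ge1}2^{-k}\big(e^{12800k/C_1^2}-1\big)\Big)\le\frac32$$
once $C_1$ is large enough. This fixes $C_1$.

Let $\phi(x)=\sum_k\phi_kx^k$ be a scalar entire function, and put $S^2=\sum_{k\ge1}|\phi_k|^2k!(2s^2)^k$. Then $\mathrm E|\phi(sZ_{11})|^2=|\phi_0|^2+S^2$, and we may assume $S<\infty$. The Cauchy–Schwarz inequality gives
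$$\mathrm E|\phi(\zeta)-\phi_0|^2\le S^2\,\mathrm E\big(e^{|\zeta|^2/2s^2}-1\big)\le S^2/2,$$
$$|\mathrm E\phi(\zeta)-\phi_0|^2\le S^2\sum_{k>k_0}\frac{\mathrm E|\zeta|^{2k}}{k!(2s^2)^k}\le2^{-k_0-2}S^2 .$$
Consequently
$$\mathrm E|\phi(\zeta)|^2\le|\phi_0|^2+2^{-k_0/2}|\phi_0|S+\tfrac12S^2\le\Big(1+\frac1{nd}\Big)\mathrm E|\phi(sZ_{11})|^2 .$$
Apply this to each orthonormal coordinate of $\Phi$, replacing the $nd$ independent entries one at a time. The total factor is at most $e$. ∎

**Proof of Lemma 6.** Every $z\in\Omega$ satisfies $\big||z|-\lambda\big|\le3\nu/4$ and $|z-\lambda|\ge\nu/4$. Hence
$$|z|\le2\lambda,\qquad|\lambda_j-z|\ge\nu_j/4\quad\text{for all }j. \tag{8}$$
Let $e_p$ be the coordinate vectors. Then
$$\hat H-H=\sum_{p<q}\xi_{pq}B_{pq},\qquad B_{pq}=K_{pq}\big[(e_p-e_q)(e_p-e_q)^T-z(e_pe_p^T+e_qe_q^T)\big].$$
By (8), $|u'^TB_{pq}u|\le2\sqrt{\mathcal E_{pq}(u')\mathcal E_{pq}(u)}$ for all $u,u'$. Let $A_p=\sum_{q\ne p}\xi_{pq}B_{pq}$ collect the terms that involve point $p$.

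Since $H^{-1}=\sum_jv_jv_j^T/(\lambda_j-z)$, duality gives, for any vector $b$,
$$\|H^{-1}b\|=\sup\Big\{|u'^Tb|:\ u'=\sum_jc_jv_j,\ \ \sum_j\frac{|\lambda_j-z|^2}{\lambda_j+\lambda}|c_j|^2\le1\Big\}.$$
By (2) and (8), every such $u'$ has $\mathcal E_p(u')\le16\Gamma$. The Cauchy–Schwarz inequality then gives
$$\|H^{-1}A_pu\|^2\le64\,\Gamma\sum_{q\ne p}|\xi_{pq}|^2\mathcal E_{pq}(u). \tag{9}$$

We use the Efron–Stein inequality [17, Section 3.1]. If $G$ is a square-integrable function of independent variables and $G_p$ does not depend on the $p$th variable, then $\mathrm E\|G-\mathrm EG\|^2\le\sum_p\mathrm E\|G-G_p\|^2$. The vector form follows from the scalar form by summing over coordinates.

Take $Y=s'Z$ with $\varepsilon(s')\le1/100$. By Lemma 7, $Tu$ has mean zero. The vector $Tu-H^{-1}A_pu$ does not depend on row $p$ of $Z$. So (9) and Lemma 7 give
$$\mathrm E\|T(z;s'Z)u\|^2\le C_0\,\Gamma\varepsilon(s')\|u\|^2\qquad\text{for every fixed }u. \tag{10}$$

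Now apply Lemma 5(a) to $\Phi(Y_1,\dots,Y_m)=T(z;Y_1)\cdots T(z;Y_m)u$. The factors become independent, and we can apply (10) with $s'=s\sqrt m$ to each of them conditionally, starting from the left. This proves the lemma under A1. Lemma 5(b), applied to $Y\mapsto T(z;Y)^mu$, transfers it to A2. ∎

**Proof of Lemma 7.** Let $r=|x_p-x_q|$ and $\varepsilon=\varepsilon(s)$. Gaussian integration gives
$$\mathrm E|\hat K_{pq}|^2=(1-16s^4)^{-d/2}\exp\big(-r^2/(1+4s^2)\big).$$
In particular $\hat K_{pq}$ is integrable. The mean value property and the rotation invariance of $Z$ give $\mathrm E\hat K_{pq}=K_{pq}$. Hence $\mathrm E\xi_{pq}=0$, and
$$\mathrm E|\xi_{pq}|^2\le\exp(4s^2r^2+16s^4d)-1 .$$

If $r^2\le4\Lambda$, the right side is at most $32\varepsilon$. These pairs contribute at most $32\varepsilon\|u\|^2$.

Pairs with $r^2>4\Lambda$ exist only if $\Lambda=\ell$. For them the exponent is at most $16\varepsilon r^2\le0.16r^2$, so
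$$K_{pq}\,\mathrm E|\xi_{pq}|^2\le16\varepsilon r^2e^{-0.34r^2}\le C\varepsilon e^{-r^2/4}\le C\varepsilon\lambda/n .$$
Their total contribution is at most $C\varepsilon\lambda\sum_p|u(p)|^2\le C\varepsilon\|u\|^2$. ∎

**Data near four point masses.** Both lower bounds use the following setting. For $a=1,2$, let $\rho_a$ be a measure on $\mathbb R$ with masses $m_\pm\in\{1,2\}$ at $\pm r_a$, where $1\le r_a\le r$. The masses may depend on $a$. Put
$$h_a(t)=\int e^{-(t-t')^2/2}d\rho_a(t'),\qquad P_af(t)=\frac1{h_a(t)}\int e^{-(t-t')^2/2}f(t')\,d\rho_a(t').$$
On its two atoms, $P_a$ has eigenvalues $1$ and $\mu$, where
$$1-\mu=\frac{m_+\kappa}{m_-+m_+\kappa}+\frac{m_-\kappa}{m_++m_-\kappa},\qquad\kappa=e^{-2r_a^2}. \tag{11}$$
We assume that $\mu$ is the same for $a=1$ and $a=2$, and that $\mu\ge3/4$.

Let $\rho=\rho_1\otimes\rho_2$ and $h(y)=h_1(y_1)h_2(y_2)$, and let $K(x,y)$ be the Gaussian kernel on $\mathbb R^2$. Let $f_a$ be the eigenfunction of $P_a$ for $\mu$, extended to $\mathbb R$ by $f_a=P_af_a/\mu$. We view it as a function of $y_a$ and normalize it by $\int f_a^2h\,d\rho=1$. Note that $\int f_ah_a\,d\rho_a=0$. Define
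$$S_{ab}(y)=\mu\Big[\int K(x,y)f_a(x)f_b(x)\,d\rho(x)-h(y)f_a(y)f_b(y)\Big].$$
By the product structure, $S_{12}=-\mu(1-\mu^2)hf_1f_2$.

We write $O^*(x)$ for a quantity bounded by $e^{Cr^2}x$. On $Q=[-2r,2r]^2$, the functions $K,h,1/h,f_a$ and their derivatives up to order four are $O^*(1)$. So is $1/(1-\mu)$.

**Lemma 10.** *Let $X\subset Q$, let $N>0$, and put $\chi=N^{-1}\sum_p\delta_{x_p}-\rho$. Suppose that $|\int\psi\,d\chi|\le\beta\|\psi\|_{C^2(Q)}$ for all $\psi$, where $\beta\le e^{-C_2r^2}$ and $C_2$ is large enough. Then $\operatorname{span}(v_2,v_3)$ has a $D$-orthonormal basis within $O^*(\beta)$ of $(f_1/N,f_2/N)$. In this basis $L$ has the matrix*
$$(1-\mu)I+U+O^*(\beta^2),\qquad U_{ab}=\int S_{ab}\,d\chi .$$

*Proof.* Let $\tilde\rho=\rho+\chi$ and $\tilde h=\int K(\cdot,y)d\tilde\rho(y)=h+O^*(\beta)$, so that $D_p=N\tilde h(x_p)$. The $D$-inner product of $f/N$ and $g/N$ is $\int fg\tilde h\,d\tilde\rho$. Hence $f_1/N$ and $f_2/N$ have Gram matrix $I+O^*(\beta)$.

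Let $L_0=L-(1-\mu)I$ and
$$g_b(x)=\int K(x,y)\big(\mu f_b(x)-f_b(y)\big)\,d\chi(y).$$
The same integral against $\rho$ vanishes for every $x$, so $L_0f_b=g_b/\tilde h$ at the data points. Also $\|g_b\|_{C^2(Q)}=O^*(\beta)$. It follows that
$$\|L_0f_b/N\|_D=O^*(\beta),\qquad\langle f_a/N,L_0f_b/N\rangle_D=\int f_ag_b\,d\tilde\rho=U_{ab}+O^*(\beta^2). \tag{12}$$
Since $L$ is self-adjoint for this inner product, it has two eigenvalues within $O^*(\beta)$ of $1-\mu$.

The eigenvalues of $I-L$ are nonnegative, and their sum is $\int\tilde h^{-1}d\tilde\rho=(1+\mu)^2+O^*(\beta)$. After we remove the eigenvalue $1$ and the two near $\mu$, the rest sum to $\mu^2+O^*(\beta)$. So the two eigenvalues found are $\lambda_2$ and $\lambda_3$, and all others are at distance at least $(1-\mu)/2$ from $1-\mu$.

By (12), the component of $f_b/N$ orthogonal to $\operatorname{span}(v_2,v_3)$ therefore has norm $O^*(\beta)$. Discarding these components changes the inner products in (12) by $O^*(\beta^2)$. So does orthonormalizing the remaining vectors, because $U=O^*(\beta)$. ∎

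We use the lemma as follows. Put $\gamma=U_{22}-U_{11}$. Suppose that the $O^*(\beta)$ terms are $o(1-\mu)$, and that $|U_{12}|+O^*(\beta^2)=o(|\gamma|)$. Then $\lambda\le1/2$ and $\nu=(1+o(1))|\gamma|$. Moreover, $\pm v$ is within $o(1)$ in $D$-norm of $f_1/N$ if $\gamma>0$, and of $f_2/N$ if $\gamma<0$.

**Proof of Theorem 8.** (a) On the class, Proposition 2(c) gives $\Gamma\le144$. Since $\nu\ge n^{-1/2}$, we have $\ell\le\frac32\log n$ and $\Lambda\le\frac32\varrho$. As $d\le\varrho^2$, condition (3) holds for $\sigma\le c\sigma_*$, and $\varepsilon(\sigma)\le C/\log n$. Apply Theorem 1 with $t=1/4$.

(b) We may take $d=2$, padding with zero coordinates otherwise. Let $N$ be the largest integer with $4N+2k\le n$, where $k=\lfloor N^{3/4}\rfloor$. Let $r=\min\{R/3,\,c_2\sqrt{\log n}\}$, with $c_2$ so small that every factor $e^{Cr^2}$ below is at most $N^{0.01}$. For large $n$ we have $r\ge30$. All estimates are uniform in $R$.

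A procedure can add noise itself, so it suffices to treat
$$\sigma=\frac{400}{r\sqrt{\log N}}\le C\sigma_* .$$

*The two hypotheses.* We use oscillating densities, as in lower bounds for deconvolution [18]. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and let $\omega=2\sqrt{\log N}/\sigma$. Define the probability densities
$$q_\pm(t)=\varphi_\sigma(t)\,\frac{1\pm\cos\omega t}{1\pm N^{-2}} .$$
Place $N$ points at each corner $(\pm r,\pm r)$. Add the points $(t_j,0)$ and $(0,t_j')$ for $j\le k$, and put the remaining points, at most five, at the origin. Under hypothesis 1, draw independently $t_j\sim q_-$ and $t_j'\sim q_+$. Under hypothesis 2, exchange the two densities.

With probability $1-o(1)$, all $|t_j|$ and $|t_j'|$ are at most $2\sigma\sqrt{\log N}=800/r\le r$. The diameter is then at most $3r\le R$.

*The hypotheses are indistinguishable.* A Gaussian integral gives
$$(q_\pm*\varphi_\sigma)(y)=\varphi_{\sigma\sqrt2}(y)\,\frac{1\pm N^{-1}\cos(\omega y/2)}{1\pm N^{-2}} .$$
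So the two laws of $\tilde X$ are at total variation distance $O(k/N)=o(1)$.

*Their clean partitions differ.* Apply Lemma 10 with unit masses, $r_1=r_2=r$ and $\beta=3N^{-1/4}$. Here
$$h_a(t)=2e^{-(r^2+t^2)/2}\cosh rt,\qquad\mu=\tanh r^2,\qquad f_a=b\tanh(ry_a)/\mu,$$
where $4b^2h(r,r)=1$, so that $1/4\le b\le1/2$. The function $S_{12}$ vanishes on the axes, so $U_{12}=0$. Also $S_{22}-S_{11}=\mu h(f_1^2-f_2^2)$, which gives
$$\gamma=\frac{4b^2e^{-r^2}}{\mu N}\sum_{j\le k}\big(\psi(t_j)-\psi(t_j')\big),\qquad\psi(t)=e^{-t^2/2}(\cosh rt-\operatorname{sech}rt).$$

Put $\tau^2=\sigma^2/(1+\sigma^2)$, so that $e^{-t^2/2}\varphi_\sigma(t)=(1+\sigma^2)^{-1/2}\varphi_\tau(t)$. For the first part of $\psi$,
$$\Big|\int\cosh(rt)\cos(\omega t)\varphi_\tau(t)\,dt\Big|\le e^{\tau^2(r^2-\omega^2)/2}\le2/N .$$
For the second part, use the Fourier formula $\operatorname{sech}rt=\int(2r)^{-1}\operatorname{sech}(\pi x/2r)\,e^{ixt}dx$. It gives
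$$\int\operatorname{sech}(rt)\cos(\omega t)\varphi_\tau(t)\,dt=\int\frac{\operatorname{sech}(\pi x/2r)}{2r}\,e^{-\tau^2(x-\omega)^2/2}dx\ \ge\ \frac{N^{-\pi/400}}{4r}.$$
In the last step we kept only $x\in[\omega-1,\omega]$ and used $\pi\omega/2r=(\pi/400)\log N$.

Since $|\psi|\le e^{r^2/2}$ and $\pi/400<0.01$, it follows that $\int\psi\,(q_--q_+)\ge N^{-0.01}$ for large $N$. By Chebyshev's inequality, with probability $1-o(1)$ we have $\gamma\ge N^{-0.28}$ under hypothesis 1, and $\gamma\le-N^{-0.28}$ under hypothesis 2. This dominates $O^*(\beta^2)=O(N^{-0.49})$. So under hypothesis $a$, the vector $\pm v$ is within $o(1)$ of $f_a/N$.

*The data sets belong to the class.* On the same event, $\lambda\le1/2$, $\nu\ge N^{-0.28}/2$ and $D_{\min}\ge Ne^{-4r^2}\ge N^{0.99}$. Hence $\nu^2D_{\min}\ge1$.

Coinciding points have equal values of $v$, because $\lambda\ne1$. So closeness to $f_a/N$ implies that, at every corner point, $\pm v$ has the sign of $f_a$ and $nD_pv(p)^2=1+o(1)$. Thus $F(1/4)\le(2k+5)/n\le n^{-1/4}$.

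*Conclusion.* Let $\eta_a$ be the error rate of a procedure on the corner points, relative to their split by coordinate $a$. The two splits disagree on half of these points, so $\eta_1+\eta_2\ge1/2$. By the total variation bound, $\mathrm E\eta_a\ge1/4-o(1)$ under hypothesis $a$, for at least one $a$. Under that hypothesis, with probability $1-o(1)$, $X$ lies in the class and $\eta\ge\eta_a-o(1)$. So some $X$ in the class has $\mathrm E\eta\ge1/5$. ∎

**Proof of Theorem 9.** Give $\rho_1$ the masses $(1,1)$ and $\rho_2$ the masses $(1,2)$. For large $r_1$, choose $r_2$ so that (11) gives the same $\mu$ for both. As $r_1\to\infty$, (11) shows that
$$4r_2^2-4r_1^2\to2\log(5/4)>0. \tag{13}$$

*The two eigenvalues respond differently to noise.* We claim that, as $r_1\to\infty$,
$$\tfrac12\int\nabla^2S_{aa}\,d\rho=(1-\mu)\big(4r_a^2+o(1)\big),\qquad\int\nabla^2S_{12}\,d\rho=0. \tag{14}$$
The second identity holds because $S_{12}$ is a multiple of $(h_1f_1)(h_2f_2)$, and each factor integrates to zero.

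For the first, fix $a$. Let $f$ be the multiple of $f_a$ whose values $f_\pm$ at the atoms differ by one. Put
$$A(t)=m_-e^{-(t+r_a)^2/2},\qquad B(t)=m_+e^{-(t-r_a)^2/2},\qquad I=\int f^2h_a\,d\rho_a .$$
Evaluating the Dirichlet form at $f$ gives $(1-\mu)I=m_-m_+\kappa$. Up to normalization, $S_{aa}$ is the product of $h_{3-a}$ and the function
$$G=\mu\big(Af_-^2+Bf_+^2-h_af^2\big)=\frac{AB}{\mu(A+B)}-\Big(\frac1\mu-\mu\Big)\big(Af_-^2+Bf_+^2\big).$$
By symmetry of the kernel, $\int G\,d\rho_a=0$. Therefore $\int\nabla^2S_{aa}\,d\rho=I^{-1}\int G''d\rho_a$.

At $-r_a$, write $AB/(A+B)=B-B^2/(A+B)$. Its second derivative there is $m_+\kappa(4r_a^2-1)+O(r_a^2\kappa^2)$, and the other atom is symmetric. So the first term of $G$ contributes $2m_-m_+\kappa(4r_a^2-1+o(1))$ to $\int G''d\rho_a$.

For the second term, $\int(Af_-^2+Bf_+^2)''d\rho_a=-(1+o(1))I$ and $1/\mu-\mu=(2+o(1))(1-\mu)$. It therefore contributes $(2+o(1))m_-m_+\kappa$. Adding the two contributions proves (14).

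By (13) and (14), we can fix $r_1$ so large that
$$\gamma_0:=\tfrac12\int\nabla^2(S_{22}-S_{11})\,d\rho>0 .$$

*The clean data.* Let $n=6N$. Move the atoms of $\rho_2$ outward by $C_3n^{-1/2}$. Let $X_n$ have $N$ points per unit of mass of the resulting product measure.

The nonzero eigenvalues of $I-L$ are $1,\mu',\mu,\mu\mu'$, where $\mu'$ belongs to the moved factor. By (11), if $C_3$ is large, then $\nu=\mu'-\mu\ge N^{-1/2}\ge D_{\min}^{-1/2}$ for all large $n$. The clean partition is the split by the second coordinate.

As $r_1\to\infty$, the two values of $nD_pv(p)^2$ tend to $12/5$ and $3/10$. So $F(1/4)=0$, provided $r_1$ was fixed large enough. Thus $X_n\in\mathcal X(n,2,R_0)$ for a constant $R_0$.

*The perturbed data.* Apply Lemma 10 to $\tilde X$, with $r=r_2$. Since $\sigma\sqrt{\log n}\to0$, with probability tending to one every point lies within $o(1)$ of its atom of $\rho$.

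Among the points of each atom, the mean displacement is $O_P(n^{-1/2})=o_P(\sigma^2)$. The second moment matrix of the displacements is $\sigma^2$ times the identity, up to $o_P(\sigma^2)$. Their third absolute moment is $O_P(\sigma^3)$.

By Taylor's theorem, the hypothesis of Lemma 10 holds with $\beta=C\sigma^2$, with probability tending to one. Taylor's theorem also gives
$$U_{ab}=\frac{\sigma^2}2\int\nabla^2S_{ab}\,d\rho+o_P(\sigma^2).$$
Thus $\gamma=(\gamma_0+o_P(1))\sigma^2$ and $U_{12}=o_P(\sigma^2)$.

It follows that the second eigenvector for $\tilde X$ is within $o_P(1)$ of $\pm f_1/N$. The function $|f_1|$ is bounded below near the atoms, and all degrees are of order $N$. So the plain algorithm splits all but $o_P(n)$ points by the first coordinate. That split disagrees with the clean partition on exactly half of the points. ∎
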